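# On the Orderings of the Jumps of a Normalized Random Measure

Claude

*Autonomous unpublished manuscript*

**Abstract**

Listed in order of appearance in a sample, the jumps of a Dirichlet process with diffuse parameter have independent stick-breaking fractions. We consider all normalized completely random measures without fixed atoms or deterministic part, and all random orderings of their jumps. We show that independent fractions can be obtained only when the Lévy measure of the jump sizes is gamma or stable, and then only by the size-biased ordering. No regularity is required of the Lévy measure, and the fractions need not be identically distributed.

Keywords: Dirichlet Process, Normalized Random Measure, Stick-Breaking.

A.M.S.-M.O.S. Primary 60G57. Secondary 62E10, 62F15, 60G55.

## 1. Introduction.

Rolin (1993, Proposition 3.14) lists the jumps of a Dirichlet process, with diffuse parameter of total mass $\theta$, in the order in which a sample discovers them. This is the size-biased order. He proves that the jumps then have the form
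$$G_k=U_k\prod_{\ell<k}(1-U_\ell),\tag{1.1}$$
where the $U_k$ are independent $B(1,\theta)$ variables (see also McCloskey (1965) and Sethuraman (1994)). Perman, Pitman and Yor (1992) obtained independent fractions for the normalized stable process and the two-parameter Poisson–Dirichlet family.

Pitman (1996) showed that, in size-biased order, this family is the only one with infinitely many jumps and independent fractions. Gnedin, Haulk and Pitman (2010) needed only the independence of the first fraction from the others. Gil-Leyva, Lijoi, Mena and Prünster (2026) reached the same conclusion for Markov fractions, under additional conditions. Accordingly, the representations of other normalized random measures in Favaro, Lijoi and Prünster (2012) and Favaro et al. (2016) have dependent fractions.

These results fix the order in advance, although a stick-breaking construction may produce the jumps in any order. For i.i.d. fractions, the law of the ranked jumps determines the law of the fractions (Gnedin and Pitman (2005), Corollary 7.3). That result does not say which random measures occur, and it does not cover fractions with different laws.

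Here both the Lévy measure and the ordering are arbitrary. Our main result, Proposition 3.12, concerns normalized completely random measures without fixed atoms or deterministic part. It states that (1.1) holds with independent fractions for some ordering if and only if the Lévy measure is gamma or stable, and that the ordering is then necessarily size-biased. Corollary 3.13 is a companion result for positive continuous tiltings of the total mass, under a growth condition on the Lévy measure.

## 2. Poisson Representation of the Jumps.

Let $F$ be the normalization of a completely random measure having no fixed atom, no deterministic part, and a.s. finite positive total mass. Before normalization, the jump sizes form a Poisson process $N$ on $(0,\infty)$ whose intensity $\rho$ satisfies
$$\rho(0,\infty)=\infty,\qquad \int(1\wedge x)\,\rho(dx)<\infty .\tag{2.1}$$
The positions of the jumps play no role, so $F$ need not be homogeneous.

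Let $T$ be the sum of the points of $N$, and put
$$\psi(\lambda)=\int(1-e^{-\lambda x})\rho(dx)=-\log Ee^{-\lambda T}.$$
We have $\psi(\lambda)=o(\lambda)$ at infinity, and
$$0<P(T\le t)\le e^{1-\psi(1/t)}\qquad(t>0).\tag{2.2}$$
Tilting the law of $N$ by $e^{-\lambda T}$ gives a Poisson process of intensity $e^{-\lambda x}\rho(dx)$.

We shall repeatedly use the Mecke formula (Last and Penrose (2017), Theorem 4.4). With the sum running over ordered $k$-tuples of distinct points of $N$, counted with multiplicity,
$$E\sum f\Big(x_1,\dots,x_k,N-\sum_\ell\delta_{x_\ell}\Big)=\int Ef(x_1,\dots,x_k,N)\,\rho^{\otimes k}(dx).\tag{2.3}$$

The *shape* $[\xi]$ of a configuration $\xi$ is the decreasing sequence of its points divided by their sum. It belongs to the compact space $\nabla$ of decreasing nonnegative sequences with sum at most one. The function $S(p)=\sum p_i^2$ is continuous on $\nabla$.

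**Definition:** An *ordering* is a random sequence $X_1,X_2,\dots$, possibly on an enlarged probability space, which enumerates the points of $N$. We write
$$N_k=N-\sum_{\ell\le k}\delta_{X_\ell},\qquad T_k=T-\sum_{\ell\le k}X_\ell,\qquad Q_k=[N_k],$$
$$U_k=\frac{X_k}{T_{k-1}},\qquad V_k=\frac{X_k}{T_k}=\frac{U_k}{1-U_k},$$
and we denote the law of $Q_k$ by $\kappa_k$. The $U_k$ are the *fractions*. ∎

Then $G_k=X_k/T$ satisfies (1.1), and $Q_k$ is a function of $U_{k+1},U_{k+2},\dots$. Conversely, any positive sequence $(G_k)$ whose decreasing rearrangement has the law of $[N]$ comes from an ordering: generate $T$ from its conditional law given $[N]$.

We recall some properties of the laws $PD(\alpha,\theta)$, $0\le\alpha<1$, $\theta>-\alpha$ (Perman, Pitman and Yor (1992), Pitman and Yor (1997)).

(a) The gamma intensity $\theta x^{-1}e^{-\lambda x}dx$ gives $[N]\sim PD(0,\theta)$. The stable intensity $cx^{-1-\alpha}dx$ gives $[N]\sim PD(\alpha,0)$. In the stable case $ET^{-\theta}<\infty$ exactly when $\theta>-\alpha$, and tilting by $T^{-\theta}$ gives $PD(\alpha,\theta)$.

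(b) In size-biased order, $PD(\alpha,\theta)$ has independent fractions with laws $B(1-\alpha,\theta+k\alpha)$. Hence, if $p\sim PD(\alpha,\theta)$ and $p^{(i)}$ is the shape left after deleting $p_i$,
$$E\sum_i f(p_i,p^{(i)})=\iint f(u,q)\,u^{-1}B(1-\alpha,\theta+\alpha)(du)\,PD(\alpha,\theta+\alpha)(dq).\tag{2.4}$$

(c) By iteration of (2.4), the $d$-th factorial moment measure of $PD(0,\theta)$ has density $\theta^d(1-\sum y_\ell)^{\theta-1}/\prod y_\ell$ on $\{\sum y_\ell<1\}$.

After a change of scale, we may suppose that $\rho(1,\infty)>0$. Let $\omega$ be the image of $\rho$ under $x\mapsto-\log x$, and put
$$n(u)=\rho(e^{-u},\infty),\qquad n_j=\omega[j,j+1),\qquad \varphi(u)=\psi(e^u),\qquad \Lambda(t)=\int e^{-t/x}\rho(dx).$$
We call $(e^{-j-1},e^{-j}]$ *cell* $j$, for $j\in\mathbb Z$. The letter $C$ denotes finite constants which may change from line to line.

The proof rests on configurations in which $k$ jumps carry almost all the mass. We show that, along suitable sequences of such configurations, these must be the first $k$ jumps of the ordering. This gives access to $\kappa_k$ without any knowledge of the ordering.

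## 3. Properties of an Ordering with Independent Fractions.

### 3.1. Recovery of the Total Mass.

For a stable intensity, $T$ can be read from the small terms of $[N]$ (Pitman and Yor (1997)). We need a criterion for this property which applies to irregular measures.

**Definition:** The measure $\rho$ is *detectable* if there is $c>0$ with the following property. For every integer $i\ge1$, there is a finite family of disjoint compact intervals $I$, each having a closed unit interval $B_I\subset I\cap[i,\infty)$ at one end and a point $a_I$ at the other end, such that
$$\omega(B_I)\ge c,\qquad \omega[a_I-i,a_I+i]\le2^{-i},\qquad \sum_I\frac{\omega(B_I)^2}{\omega(I)}\ge2^i.\tag{3.1}$$
The $B_I$ are either always at the left end or always at the right end. ∎

By taking finite blocks, it suffices to find one infinite sequence of disjoint intervals of this kind, tending to $+\infty$, such that $\omega(B_I)\ge c$, the series in (3.1) diverges, and the $a_I$ are centres of intervals whose lengths tend to infinity and whose $\omega$-masses tend to zero.

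If $n_j/\sqrt{n(j)}$ is unbounded over $j\ge0$, then $\rho$ is detectable: use the single interval $I=[a,j+1]$, with $B_I=[j,j+1]$ and $a$ very negative. Therefore, *if $\rho$ is not detectable*,
$$n_j\le C\sqrt{n(j)},\qquad \sqrt{n(u+s)}\le\sqrt{n(u)}+C(1+s),\qquad n(u)\le C(1+u)^2\tag{3.2}$$
for $j,u,s\ge0$. Each of these inequalities implies the next.

Now $\Lambda(t)=E\,n(\log(\mathbf e/t))$, where $\mathbf e$ is a standard exponential variable. So (3.2) gives, for $0<\delta\le 1$,
$$\frac{\Lambda(\delta t)}{n(\log 1/\delta)}\le C\Big(1+\log_+\frac1t\Big)^2,\qquad \lim_{\delta\to0}\frac{\Lambda(\delta t)}{n(\log1/\delta)}=1.\tag{3.3}$$

**Proposition 3.1.** If $\rho$ is detectable, then $T$ is a.s. a measurable function of $[N]$. For any ordering, $T_k$ is a.s. the same function of $Q_k$. ∎

**Proof:** Suppose that the $B_I$ are at the left. Write $\sigma_I=\omega(B_I)$ and $v_I=\omega(I)$, and let $\xi\langle I\rangle$ count the points $x$ of $\xi$ with $-\log x\in I$. For the $i$-th family, put
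$$H_i(\xi)=\frac{\sum_I(\sigma_I/v_I)(v_I-\xi\langle I\rangle)}{\sum_I\sigma_I^2/v_I}.$$
The variable $H_i(N)$ has mean $0$ and variance at most $2^{-i}$. If $N\langle I\rangle$ is replaced by $N\langle I\setminus B_I\rangle$, the mean becomes $1$ and the variance bound persists. The same weighted sum of the counts in the intervals $D_I=[a_I-i,a_I+i]$ has mean at most $2^{-i}/c$.

We have $I+t\supset I\setminus D_I$ for $-i\le t\le0$, and $I+t\subset(I\setminus B_I)\cup D_I$ for $1<t\le i$. Write $s\xi$ for the configuration $\xi$ dilated by $s$. By the Borel–Cantelli lemma, almost surely,
$$\limsup_i H_i(sN)\le0\quad\forall s\le1,\qquad \liminf_iH_i(sN)\ge1\quad\forall s>e.$$

Let $\tau(\xi)$ be the Lebesgue measure of $\{s>0:\limsup_iH_i(s\xi)\le1/2\}$. Then $1\le\tau(N)\le e$ and $\tau(s\xi)=\tau(\xi)/s$. One point changes $H_i$ by at most $2^{-i}$, so $\tau$ is unaffected by finitely many points. By the zero–one law, $\tau(N)$ is a constant $\tau_0$, and $T=\tau([N])/\tau_0$.

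If the $B_I$ are at the right, use the set where the upper limit exceeds $1/2$. The last assertion holds because, by (2.3), the law of $N_k$ is absolutely continuous with respect to that of $N$. ∎

Call a measure *homogeneous* if every dilation multiplies it by a constant.

**Proposition 3.2.** Let $\rho$ be detectable. Tilt the law of $N$ by $\gamma(T)$, where $\gamma$ is positive and continuous on $(0,\infty)$ and $E\gamma(T)=1$. If an ordering makes $U_1,\dots,U_k,Q_k$ independent, then
$$\mu(dx)=\gamma(x_1+\dots+x_k)\rho^{\otimes k}(dx)$$
is homogeneous. ∎

**Proof:** By Proposition 3.1, $V_1,\dots,V_j,N_j$ are independent for each $j\le k$. Let $\nu$ be the untilted law of $T$, and write $\nu_\varepsilon=\nu(0,\varepsilon]$. By (2.3), $T_k$ has a density $d$ with respect to $\nu$. Let $\eta$ be the sum of the laws of the $k!$ permutations of $(X_1,\dots,X_k)/T_k$.

Fix $f\in C_c((0,\infty)^k)$ and a Borel set $B\subset(0,\varepsilon]$. Sum $f$ over those $k$-tuples of points for which the remaining mass lies in $B$. By (2.3), the expectation of this sum is $\mu(f)\nu(B)+o(\nu_\varepsilon)$, uniformly in $B$, as $\varepsilon\to0$. The tuples formed by $X_1,\dots,X_k$ contribute $\int_Bd(t)\,\eta(f(t\,\cdot))\,\nu(dt)$.

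We claim that the other tuples contribute $o(\nu_\varepsilon)$. For small $\varepsilon$, at most $k!$ tuples give a nonzero term, so it suffices to bound a probability. Suppose that such a tuple has least omitted index $j\le k$. Then $V_j\le C\varepsilon$, and the following event $\mathcal E$ occurs:

- $V_1,\dots,V_{j-1}$ lie in a fixed compact subset of $(0,\infty)$;
- $N_j$ consists of $k-j+1$ points in a fixed compact set, and of other points with sum at most $\varepsilon$.

This event is independent of $V_j$. Choose $a>0$ with $P(a\le V_j\le2a)>0$. On $\mathcal E\cap\{a\le V_j\le 2a\}$, the process $N$ has $k+1$ points in a fixed compact set and remaining mass at most $\varepsilon$. By (2.3), this has probability $O(\nu_\varepsilon)$. Thus $P(\mathcal E)=O(\nu_\varepsilon)$ and $P(\mathcal E,V_j\le C\varepsilon)=o(\nu_\varepsilon)$, as claimed. Consequently,
$$\int_{(0,\varepsilon]}\big|d(t)\eta(f(t\,\cdot))-\mu(f)\big|\,\nu(dt)=o(\nu_\varepsilon).\tag{3.4}$$

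By (3.1), $\rho[y,3y]\ge c$ along a sequence $y\to0$. For an integer $L\ge1$, let $W_L=(Ly,(L+3)y]$. Let $Y_j$ be a sum of $j$ independent variables, independent of $T$, each with law $\rho$ conditioned on $[y,3y]$. If $T\le Ly$, one of the variables $T+Y_j$, $1\le j\le L+1$, lies in $W_L$. On $\{T\in W_L\}$ there are at most $L+3$ points in $[y,3y]$. So, for the untilted law, (2.3) gives
$$P(T+Y_j\in W_L)\le\big((L+3)/c\big)^j\,\nu(W_L).$$
It follows that $\nu_{(L+3)y}\le C_L\,\nu(W_L)$.

Apply (3.4) to a countable convergence-determining family of functions $f$. We can then select $t_y\in W_L$ and $t'_y\in W_{L+4}$ along which the measures $f\mapsto d(t)\eta(f(t\,\cdot))$ converge vaguely to $\mu$. Any limit point $s$ of $t_y'/t_y$ lies in $(1,1+7/L]$, and dilation by $s$ multiplies $\mu$ by a constant. The numbers $s$ with this last property form a closed subgroup of $(0,\infty)$. Since $L$ is arbitrary, it is the whole group. ∎

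Take $\gamma=1$ and $k=1$. A homogeneous Radon measure on $(0,\infty)$ has a power density, so (2.1) yields the following corollary.

**Corollary 3.3.** If $\rho$ is detectable and $U_1$ is independent of $Q_1$ for some ordering, then $\rho$ is stable. ∎

### 3.2. Configurations with a Few Dominant Jumps.

In Sections 3.2 to 3.4, the law of $N$ is untilted and we work under the following hypothesis.

**Assumption:** $\rho$ is not detectable, and an ordering with independent fractions is given.

Fix $k\ge1$ and $c_1,\dots,c_k>0$. Unless stated otherwise, every $c_\ell$ equals $1$. For $r>0$ and $x\in(0,\infty)^k$, put
$$\lambda=r\sum_\ell\frac{c_\ell}{x_\ell},\qquad A(r)=\int e^{-\psi(\lambda)}\rho^{\otimes k}(dx)=E\prod_\ell\Lambda(c_\ell rT).$$
This is finite, because $\Lambda(t)\le C\psi(1/t)$ and $\psi(1/T)$ has an exponential tail by (2.2). Restricting the integral to $(1,\infty)^k$ gives
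$$e^{-\psi(r\sum c_\ell)}\le CA(r).\tag{3.5}$$

Define a probability on the pairs $(x,N)$ by
$$P_r(dx,dN)=A(r)^{-1}e^{-\lambda T}\rho^{\otimes k}(dx)P(dN).$$
Under $P_r$ and given $x$, the process $N$ is Poisson with intensity $e^{-\lambda y}\rho(dy)$.

**Proposition 3.4.** Under the assumption, there are $K>1$ and a function $\delta(r)$ tending to $0$ as $r\to\infty$ such that, with $m(x)=\rho[x/K,Kx]$,
$$\big\|P_r([N]\in\cdot)-\kappa_k\big\|_{TV}\le\delta(r)\Big(1+E_r\sum_\ell m(x_\ell)\Big).\qquad ∎$$

**Proof:** To a tuple $(i_1,\dots,i_k)$ of distinct indices, attach the remaining mass $R=T-\sum_\ell X_{i_\ell}$ and the weight
$$w=\exp\Big(-rR\sum_\ell c_\ell/X_{i_\ell}\Big).$$
By (2.3), $A(r)P_r([N]\in\mathcal A)$ is the expected total weight of the tuples whose deletion leaves a shape in $\mathcal A$. For the permutations of $(1,\dots,k)$, the weight is a function of $U_1,\dots,U_k$ and the shape is $Q_k$. They contribute a constant multiple of $\kappa_k(\mathcal A)$. It therefore suffices to bound the expected weight of the other tuples, divided by $A(r)$.

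Let $c_*=\min c_\ell$. The tuples with $R>\min_\ell X_{i_\ell}$ contribute at most $e^{-(r-1)c_*}A(1)$. This is $o(A(r))$, by (3.5) and $\psi(r)=o(r)$.

Now consider the tuples with least omitted index $j\le k$. Each contains an index greater than $j$. Put $R'=R-X_j$ and
$$x'_\ell=X_{i_\ell}\ \text{ if }i_\ell>j,\qquad x'_\ell=X_{i_\ell}/(1+V_j)\ \text{ if }i_\ell<j.$$
Since $T_{j-1}=(1+V_j)T_j$, the ratios $R'/T_j$ and $x'_\ell/T_j$ are functions of the fractions other than $U_j$. Hence the sum over these tuples
$$\Omega_j=\sum\exp\Big(-rR'\sum_\ell c_\ell/x'_\ell\Big)1_{\{R'\le\min x'_\ell\}}$$
is independent of $V_j$.

As $R'\le T_j$, we have
$$R'/X_{i_\ell}\le R'/x'_\ell\le R/X_{i_\ell}.$$
When $i_\ell>j$, we also have $R/X_{i_\ell}\ge R'/x'_\ell+V_j$. So the tuples under consideration with $R\le\min X_{i_\ell}$ contribute at most $E(e^{-rc_*V_j})\,E\Omega_j$.

Choose $a>0$ with $p_j=P(a\le V_j\le2a)>0$. For a nonzero term of $\Omega_j$, let $X^*=\max\{X_{i_\ell}:i_\ell>j\}$. Then $X^*\le T_j\le(k+1)X^*$. If moreover $a\le V_j\le 2a$, then $X_j\in[X^*/K,KX^*]$ for a suitable constant $K$. Bound the term by $\exp(-rR'\sum c_\ell/X_{i_\ell})$, and apply (2.3) to the $k+1$ points $X_{i_1},\dots,X_{i_k},X_j$. This gives
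$$p_j\,E\Omega_j\le A(r)\,E_r\sum_\ell m(x_\ell).\tag{3.6}$$
Finally, $Ee^{-rc_*V_j}\to0$. ∎

**Corollary 3.5.** Under the assumption, let $r\to\infty$ along a sequence such that $A(rs)\le Cs^{-\beta}A(r)$ for all $s\ge1$, with fixed $C$ and $\beta>0$. Then $P_r([N]\in\cdot)\to\kappa_k$ in total variation. ∎

**Proof:** The function $m$ is bounded outside any neighbourhood of zero. For $j$ larger than a fixed constant, consider the part of $E_r\sum m(x_\ell)$ where $\min x_\ell$ lies in cell $j$. By (3.2) and (3.5), it is at most
$$Cj^{2k+2}e^{-\psi(rc_*e^j)}/A(r)\le Cj^{2k+2}e^{-\beta j}.$$
These bounds are summable. ∎

### 3.3. Exclusion of Slow Decay.

**Proposition 3.6.** Let $\rho$ be non-detectable. Let $J_1\ge J_2$ be the two largest points of a Poisson process of intensity $\mu=e^{-\lambda y}\rho(dy)$. Along any sequence with $\lambda\to\infty$ and $\lambda\psi'(\lambda)\to0$, we have $J_2/J_1\to0$ in probability. ∎

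**Proof:** Otherwise $P(J_2>\delta J_1)\ge2c$ along a subsequence, for some $c,\delta>0$. Choose $M$ so that a Poisson variable of mean $M$ is at most $1$ with probability at most $c$. Choose $z$ with $\mu(z,\infty)\le M\le\mu[z,\infty)$.

With probability at least $c$, two points of $[z,\infty)$ are within a factor $1/\delta$ of each other. Counting such pairs shows that either $\mu\{z\}\ge1$ or
$$(M+1)\sup_{y\ge z}\mu[y,y/\delta]\ge c.$$
In both cases $\mu[y,ey]\ge c'$ for some $y\ge z$ and some fixed $c'>0$. Then
$$c'\lambda y\le\lambda\psi'(\lambda)\to0,\qquad \rho(ey,1/\lambda)\le eM.$$

On the logarithmic scale, we have a unit interval $B$ of mass at least $c'$. It is preceded by a stretch which starts at $\log\lambda$, has length tending to infinity, and has mass at most $eM$. This stretch contains an interval whose length tends to infinity and whose mass tends to zero. Let $I$ run from the centre of that interval to the right end of $B$. Then $\omega(B)^2/\omega(I)$ is bounded below, and infinitely many of these intervals $I$ are disjoint. So $\rho$ is detectable, a contradiction. ∎

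From now on, we select values of $r$ by minimizing a function minus a linear or concave function. This is a form of the method of Pólya peaks (see Drasin and Shea (1972)).

**Proposition 3.7.** Under the assumption, there is $b>0$ such that
$$\varphi(u)\ge bu-C\quad(u\ge0),\qquad \Lambda(t)\le Ct^{-b}\quad(t>0).\tag{3.7}$$
∎

**Proof:** Take $k=1$ and $a(u)=-\log A(e^u)$. By (3.5), $a\le\varphi+C$. Also $A(r)\ge\Lambda(r)P(T\le1)$, and (3.3) controls $\Lambda$ near zero. It is thus enough to derive a contradiction from
$$\liminf_{u\to\infty}a(u)/u=0.\tag{3.8}$$

*Step 1: a bound on $E_rm(x)$.* Choose an integer $d\ge1$ such that $m(x)\le\sum_{|i-j|\le d}n_i$ on cell $j$. Call $j$ *heavy* if $j\ge d$ and $n_j\ge1$. The other $n_j$ are bounded. Put $w_j=n_j^2$ for heavy $j$ and $w_j=0$ otherwise, and let
$$\Phi(u)=2+\sum_{j\le u}w_j.$$
For heavy $i$ and any $j$, we have $n_in_j\le C(w_i+w_j)$. Hence, for $r=e^v$,
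$$E_rm(x)\le C+C\sum_jw_j\,e^{a(v)-\varphi(v+j-d)}.\tag{3.9}$$

*Step 2: good points.* Suppose that there are infinitely many heavy indices. We claim that, for some $\varepsilon_0\in(0,1]$, there are arbitrarily large $v_0$ with
$$\varphi(v_0+s)-\varphi(v_0)\ge\min\{\varepsilon_0s,\,2\log\Phi(v_0+s)\}\qquad\forall s\ge1.\tag{3.10}$$

If not, we can choose heavy indices $b_i$, numbers $s_i\ge1$ and numbers $\varepsilon_i\to0$ such that (3.10) fails for $(v_0,s,\varepsilon_0)=(b_i,s_i,\varepsilon_i)$, where $b_{i+1}$ is the first heavy index greater than $b_i+s_i$. For $s\ge1$, the integrand in
$$\varphi(v+s)-\varphi(v)=\int\big(\exp(-e^{v-w})-\exp(-e^{v+s-w})\big)\,\omega(dw)$$
is bounded below on $[v,v+s+1]$ by an absolute positive constant. So $M_i=\omega[b_i,b_i+s_i+1]$ and $\Phi_i=\Phi(b_i+s_i)$ satisfy
$$1\le M_i\le C\min\{\varepsilon_is_i,\log\Phi_i\}.$$
By the choice of the $b_i$,
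$$\Phi_i\le C+\sum_{\ell\le i}M_\ell^2\le C+Ci\log^2\Phi_i.$$
Thus $M_i\le C\log(i+1)$, and $\sum1/M_i=\infty$.

Since $M_i/s_i\to0$, the interval $[b_i,b_i+s_i]$ contains a subinterval whose length tends to infinity and whose mass tends to zero. Let $a_i$ be its centre. The disjoint intervals $[b_i,a_i]$, with $B=[b_i,b_i+1]$, show that $\rho$ is detectable. This proves the claim.

*Step 3: choice of $r$.* Take $v_0$ as in (3.10). If there are only finitely many heavy indices, take $v_0$ arbitrary and $\varepsilon_0=1$. Fix $\varepsilon\in(0,\varepsilon_0]$, and let $v$ minimize $a(u)-\varepsilon u$ on $[0,v_0]$. By (3.8), $v\to\infty$ as $v_0\to\infty$. Moreover $a'(v)\le\varepsilon$.

With finitely many heavy indices, (3.9) is bounded because $a\le\varphi+C$. Otherwise, we use minimality and $a\le\varphi+C$ up to $v_0$, and (3.10) beyond $v_0$. This gives
$$\varphi(v+s)\ge a(v)+\min\{\varepsilon s,2\log\Phi(v+s)\}-C\qquad(s\ge0).$$
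For $v\ge d$, the right side of (3.9) is then at most
$$C+C\sum_jw_j\big(e^{-\varepsilon(j-d)}+\Phi(j)^{-2}\big).$$
This is finite, since $w_j\le Cj^2$ and $w_j\Phi(j)^{-2}\le\Phi(j-1)^{-1}-\Phi(j)^{-1}$.

Apply Proposition 3.4 for each fixed $\varepsilon$, and then let $\varepsilon\to0$ diagonally. We obtain a sequence $r=e^v\to\infty$ along which
$$P_r([N]\in\cdot)\to\kappa_1\ \text{ in total variation},\qquad E_r[\lambda\psi'(\lambda)]=a'(v)\to0.$$

*Step 4: identification of $\kappa_1$.* The function $\lambda\psi'(\lambda)$ is positive and continuous. Under $\kappa_1$, the second term of the shape is a.s. positive. Proposition 3.6 therefore forces $\lambda\to0$ in $P_r$-probability. The tilting by $e^{-\lambda T}$ disappears in the limit, so $\kappa_1$ is the law of $[N]$. Also $x=r/\lambda\to\infty$ in $P_r$-probability.

*Step 5: contradiction.* The shape $Q_1$ has the law of $[N]$ and is independent of $U_1$. By iteration, $[N]$ is distributed as the ranked sequence (1.1) built from i.i.d. copies of $U_1$. The renewal measure of $-\log(1-U_1)$ is uniformly bounded on unit intervals, and so is its convolution with the law of $-\log U_1$. Thus the expected number of terms of $[N]$ in an interval of given logarithmic length is uniformly bounded.

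Choose $L$ with $P(|\log T|\le L)\ge3/4$. If $n_j$ is large, then with probability at least $1/2$, at least $n_j/2$ terms of $[N]$ lie in $[e^{-j-1-L},e^{-j+L}]$. Hence $\sup n_j<\infty$, and $m$ is bounded. Since $m(x)\to0$ as $x\to\infty$, Step 4 gives $E_rm(x)\to0$.

On the other hand,
$$\Omega_1=\sum_{q\in Q_1}e^{-r(1-q)/q}1_{\{q\ge1/2\}}.$$
As $Q_1$ has the law of $[N]$, the first estimate in the proof of Proposition 3.4 gives $E\Omega_1=A(r)(1-o(1))$. This contradicts (3.6). ∎

### 3.4. Distribution of the Remaining Jumps.

**Proposition 3.8.** Under the assumption, $\liminf_{u\to\infty}\varphi(u)/u<\infty$. ∎

**Proof:** Suppose that $\varphi(u)/u\to\infty$. Then $T$ has negative moments of all orders. Fix a large $k$, and let $a(u)=-\log A(e^u)$. By (3.7), $a(u)\ge kbu-C$.

Put $\beta=kb/2$, and let $v$ minimize $a(u)-\beta u+e^{V-u}$ on $[0,\infty)$. Since $a'$ is locally bounded, $v\to\infty$ as $V\to\infty$. At the minimum,
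$$h:=a'(v)=\beta+e^{V-v},\qquad a''(v)\ge-h,\qquad a(v+s)\ge a(v)+\beta s\quad(s\ge0).$$
So Corollary 3.5 applies along $r=e^v$.

Under $P_r$, the variable $Z=\lambda T$ has mean $h$ and variance $h-a''(v)\le2h$, as is seen by differentiating $A$. The variance formula for Poisson sums gives
$$E_r\big[Z^2S([N])\big]=E_r\operatorname{Var}(Z\mid x)\le2h.$$
Hence $P_r(Z<h/2)\le8/h$ and $P_r(Z^2S([N])>8h)\le1/4$. Passing to the limit, we get, for all large $k$,
$$P\big(S(Q_k)\le64/(kb)\big)\ge1/2.\tag{3.11}$$

We show that no deletion of $k$ points can achieve this. Let $u_k$ be the first integer with $n(u_k)\ge2k$. By (3.2), $n(u_k+1)=O(k)$. Also by (3.2), there is a constant $C$, independent of $k$, such that
$$t_j:=C\big(\sqrt k+(j-u_k)_+\big)\ge\max(2,e^2n_j)\qquad\forall j\in\mathbb Z.$$
Cell $j$ contains at least $t_j$ points with probability at most $(en_j/t_j)^{t_j}\le e^2n_je^{-t_j}$. The sum of these bounds tends to zero as $k\to\infty$. So, with probability tending to one, every cell $j$ contains at most $t_j$ points, and the cells $j<u_k$ together contain more than $k$ points.

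On this event, the largest point of $N_k$ lies in a cell $j_0<u_k$. The cells $j_0+i$ with $i>\log k$ carry a proportion of $T_k$ which is at most
$$C\sum_{i>\log k}(\sqrt k+i)e^{-i}=o(1).$$
The other cells contain $O(\sqrt k\log k)$ points of $N_k$. By the Cauchy–Schwarz inequality, $S(Q_k)\ge1/(C\sqrt k\log k)$. This contradicts (3.11). ∎

**Proposition 3.9.** Under the assumption, $\kappa_k=PD(0,\theta)$ for some $k\ge1$ and $\theta>0$. ∎

**Proof:** Choose $0<\beta<b$ and a finite $B>\liminf\varphi(u)/u$. Let $v$ minimize
$$\varphi(u)-B\min(u,V)-\beta(u-V)_+$$
on $[0,\infty)$. The minimum exists by (3.7). It tends to $-\infty$ as $V\to\infty$, so $r=e^v\to\infty$. By minimality,
$$\psi(rs)-\psi(r)\ge\begin{cases}\beta\log s,&s\ge1,\\ B\log s-\psi(1),&s\le1.\end{cases}$$
For $rs<1$, the second bound follows from $\psi(r)\le\psi(1)+B\log r$.

Let $M_r$ be $e^{\psi(r)}$ times the law of $(rT,[N])$. By (2.2),
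$$M_r([0,t]\times\nabla)\le C\max(t^\beta,t^B),\qquad \int e^{-t}dM_r=1.\tag{3.12}$$
Along a subsequence, $M_r$ converges vaguely on $[0,\infty)\times\nabla$ to a measure $M$. Its first marginal $M^1$ is nonzero, satisfies the same bound, and does not charge $0$. By (3.12), the convergence extends to continuous functions on $(0,\infty)\times\nabla$ which are bounded by a power of $\log(1/t)$ near zero and by $Ct^{-B-1}$ near infinity.

Fix $k_0\ge(B+1)/b$. For $k\ge k_0$ and any $c_1,\dots,c_k$, the function $D(t)=\prod\Lambda(c_\ell t)$ is of this kind, by (3.3) and (3.7). Thus
$$e^{\psi(r)}A(r)\to\int D\,dM^1\in(0,\infty).$$
Since $D$ is decreasing, (3.12) also gives, for $s\ge1$,
$$e^{\psi(r)}A(rs)=\int M_r([0,t/s]\times\nabla)\,(-dD(t))\le Cs^{-\beta}.$$
Corollary 3.5 now yields, for every continuous $f\ge0$ on $\nabla$,
$$\int f(p)\prod_{\ell\le k}\Lambda(c_\ell t)\,M(dt,dp)=\kappa_k(f)\int\prod_{\ell\le k}\Lambda(c_\ell t)\,M^1(dt).\tag{3.13}$$

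Write (3.13) for $k+1$, with $c_{k+1}=\delta$. Divide by $n(\log1/\delta)$ and let $\delta\to0$. By (3.3) and dominated convergence, $\kappa_{k+1}=\kappa_k$. Call this common law $\kappa$.

Taking all $c_\ell=1$, we see that $\Lambda(t)$ has the same moments under the two finite measures
$$\Lambda(t)^{k_0}f(p)\,M(dt,dp)\qquad\text{and}\qquad \kappa(f)\Lambda(t)^{k_0}M^1(dt).$$
By (3.3) and (3.12), $\sqrt{\Lambda(t)}$ has a finite exponential moment of some positive order under both. The symmetrized distributions of $\sqrt{\Lambda(t)}$ are therefore determined by their moments, and they coincide. Since $\Lambda$ is strictly decreasing, it follows that $M=M^1\otimes\kappa$.

We conclude with a differential equation of the kind used by Lukacs (1955). Put $\psi_r(s)=\psi(rs)-\psi(r)$. For $s>0$,
$$\int e^{-st}dM_r=e^{-\psi_r(s)},\qquad \int t^2S(p)e^{-st}dM_r=-\psi_r''(s)e^{-\psi_r(s)}.$$
The functions $\psi_r$ converge, together with their derivatives, to a function $\chi$ with $\chi'>0$. The product form of $M$ gives
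$$-\chi''=\kappa(S)(\chi'^2-\chi'').$$
Here $0<\kappa(S)<1$. Hence $\chi'(s)=\theta/(s+s_0)$, where $\theta=1/\kappa(S)-1$ and $s_0\ge0$.

Let $\rho_r$ be the image of $\rho$ under $x\mapsto rx$. Since $\psi_r'$ is the Laplace transform of $x\rho_r(dx)$,
$$xe^{-x}\rho_r(dx)\to\theta e^{-(1+s_0)x}dx$$
weakly on $[0,\infty)$. Consider a Poisson process of intensity $e^{-x}\rho_r(dx)$. Its points above any $\varepsilon>0$ converge in law to those of a gamma process. The expected sum of its points below $\varepsilon$ has upper limit at most $\theta\varepsilon$. So its shape converges in law to $PD(0,\theta)$. But the law of this shape is the second marginal of $e^{-t}M_r$, which converges to $\kappa$. ∎

**Proposition 3.10.** Under the assumption, $\rho$ is a gamma intensity. ∎

**Proof:** Take $k$ as in Proposition 3.9, and an even integer $h>k$. For $\eta\in C_c^\infty((0,\infty)^2)$, put $\zeta(x,y)=xy(\partial_x-\partial_y)\eta(x,y)$. Consider
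$$\Theta=\sum\prod_{\ell=1}^h\zeta(G_{i_\ell}/R,\,G_{j_\ell}/R),\qquad R=1-\sum_{\ell}(G_{i_\ell}+G_{j_\ell}),$$
where the first sum runs over $2h$ distinct indices. The jumps occurring in a nonzero term are bounded below by a positive constant, so $\Theta$ is bounded. By (2.3),
$$E\Theta=E\Big(\iint\zeta(x/T,y/T)\,\rho(dx)\rho(dy)\Big)^h.\tag{3.14}$$

Now condition on $G_1,\dots,G_k$, and group the terms of $\Theta$ according to the positions of the indices $1,\dots,k$ which occur in them. The other positions are filled by terms of $(1-\sum_{i\le k}G_i)Q_k$. By property (c), their factorial moment density is a function of their sum divided by their product.

Since $h>k$, some pair consists of two such terms, say $y$ and $y'$. Integrate over this pair, keeping $y+y'$ and all the other variables fixed. Then $R$ is constant, and the integrand is a constant multiple of $[(\partial_x-\partial_y)\eta](y/R,y'/R)$. Its integral is zero. Hence $E\Theta=0$.

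As $h$ is even, the double integral in (3.14) vanishes almost surely. By continuity, it vanishes at every point of the support of $T$. The class of functions $\zeta$ is invariant under dilations, so we may replace $T$ by $1$.

Let $\sigma(dx)=x\rho(dx)$ and take $\eta=f\otimes g$. We obtain
$$\sigma(f')\sigma(g)=\sigma(f)\sigma(g')\qquad\forall f,g\in C_c^\infty(0,\infty).$$
Thus $\sigma'=-\lambda\sigma$ in the sense of distributions, for some constant $\lambda$. So $\sigma$ is a multiple of $e^{-\lambda x}dx$, and $\lambda>0$ by (2.1). ∎

### 3.5. Distribution of the Fractions.

It remains to identify the ordering. Gnedin, Haulk and Pitman (2010, Corollary 5) fix the size-biased rule and determine the distribution. In the next proposition, the distribution is fixed and the rule is determined.

**Proposition 3.11.** Let $p\sim PD(\alpha,\theta)$, where $0\le\alpha<1$ and $\theta>-\alpha$. Let $I$ be any random index. If $p_I$ is independent of $p^{(I)}$, then $P(I=i\mid p)=p_i$ a.s. for every $i$. ∎

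**Proof:** Let $\pi$ and $\kappa$ be the laws of $p_I$ and $p^{(I)}$. Write the measure in (2.4) as $\pi_0\otimes\kappa'$, where $\kappa'=PD(\alpha,\theta+\alpha)$. Then $\pi\otimes\kappa\le\pi_0\otimes\kappa'$. Evaluating the first coordinate on a compact subinterval of $(0,1)$ charged by $\pi$, we get $\kappa\le C\kappa'$.

For $\varepsilon<1/2$, consider the event that some term of $p$ exceeds $1-\varepsilon$ and that its deletion leaves a shape in $\mathcal A$. Its probability is $\pi_0(1-\varepsilon,1)\kappa'(\mathcal A)$, where $\pi_0(1-\varepsilon,1)$ is of exact order $\varepsilon^{\theta+\alpha}$.

The case where this term is $p_I$ contributes $\pi(1-\varepsilon,1)\kappa(\mathcal A)$. In the other case, $p_I<\varepsilon$ and $p^{(I)}$ has a term exceeding $1-\varepsilon$. By independence and $\kappa\le C\kappa'$, this has probability at most
$$C\pi(0,\varepsilon)\,\varepsilon^{\theta+2\alpha}=o(\varepsilon^{\theta+\alpha}).$$
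Letting $\varepsilon\to0$ gives $\kappa=\kappa'$.

Put $g=d\pi/d\pi_0$, so that $0\le g\le1$. The terms of $p$ are a.s. distinct, so $(p_i,p^{(i)})$ determines $(p,i)$. Comparison with (2.4) gives $P(I=i\mid p)=g(p_i)$. In particular, $\sum_ig(p_i)=1$ a.s.

By property (b), the first two terms of an auxiliary size-biased ordering have a positive density on $\{x,y>0,\ x+y<1\}$ and are independent of the remaining shape. So, almost everywhere on this triangle, $g(x)+g(y)$ is a function of $x+y$. Applying $\partial_x-\partial_y$ in the sense of distributions shows that $g'$ is constant. Thus $g(u)=cu+c'$ a.e. Since $\sum_ig(p_i)=1$ and there are infinitely many terms, $c'=0$ and $c=1$. ∎

We can now state the main result.

**Proposition 3.12.** Let $\rho$ be any measure satisfying (2.1). The jumps admit an ordering with independent fractions if and only if one of the following holds:

(i) $\rho(dx)=\theta x^{-1}e^{-\lambda x}dx$, with $\theta,\lambda>0$;

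(ii) $\rho(dx)=cx^{-1-\alpha}dx$, with $c>0$ and $0<\alpha<1$.

For every such ordering, $U_k\sim B(1,\theta)$ in case (i) and $U_k\sim B(1-\alpha,k\alpha)$ in case (ii). Conditionally on $[N]$, the sequence $(G_k)$ is a size-biased permutation of $[N]$. ∎

**Proof:** Sufficiency follows from properties (a) and (b). Necessity follows from Corollary 3.3 if $\rho$ is detectable, and from Proposition 3.10 if it is not.

In both cases $[N]$ has a law $PD(\alpha,\theta)$. By Proposition 3.11, $U_1\sim B(1-\alpha,\theta+\alpha)$ and $Q_1\sim PD(\alpha,\theta+\alpha)$. Now $U_2$ is a term of $Q_1$, and it is independent of the shape $Q_2$ left by its deletion. By induction, $U_k\sim B(1-\alpha,\theta+k\alpha)$ for all $k$.

So $(G_k)$ has the law of a size-biased permutation. Since $[N]$ is a function of $(G_k)$, the conditional laws also agree. ∎

When the small jumps are numerous enough, the argument extends to tilted laws and uses only two fractions.

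**Corollary 3.13.** Suppose that $\rho$ satisfies (2.1) and that $\rho(x,\infty)/\log^2(1/x)$ is unbounded as $x\to0$. Tilt the law of $N$ by $\gamma(T)$, where $\gamma$ is positive and continuous and $E\gamma(T)=1$. If some ordering makes $U_1,U_2,Q_2$ independent, then $[N]\sim PD(\alpha,\theta)$ for some $0<\alpha<1$ and $\theta>-\alpha$. ∎

**Proof:** The last bound in (3.2) fails, so $\rho$ is detectable. By Proposition 3.2 with $k=1$, the measure $\gamma(x)\rho(dx)$ has a power density. With $k=2$, it follows that $\gamma(x+y)/(\gamma(x)\gamma(y))$ is homogeneous, of degree $\theta$ say.

Put $g(x)=\log\gamma(x)+\theta\log x$. For each $s>0$, the continuous function $x\mapsto g(sx)-g(x)$ is additive, so it equals $(g(s)-g(1))x$. Exchanging $s$ and $x$ shows that $g$ is affine. Hence
$$\gamma(x)=Cx^{-\theta}e^{\lambda x},\qquad \rho(dx)=cx^{-1-\alpha}e^{-\lambda x}dx.$$
The hypotheses on $\rho$ give $\lambda\ge0$ and $0<\alpha<1$. The tilted law is therefore that of a stable process tilted by $T^{-\theta}$, and property (a) applies. ∎

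## 4. Consequences for Simulation.

Rolin (1993, section 4) simulates the Dirichlet process by drawing independent fractions and truncating (1.1). Proposition 3.12 shows how far this method extends among normalized completely random measures without fixed atoms or deterministic part.

Consider first the normalized generalized gamma processes, for which $\rho(dx)=cx^{-1-\alpha}e^{-\lambda x}dx$ with $0<\alpha<1$ and $\lambda>0$. They include the normalized inverse Gaussian process. Consider also the normalized beta processes, for which $\rho(dx)=cx^{-1}(1-x)^{b-1}dx$ on $(0,1)$. No sequence of independent fractions generates the jumps of any of these processes. The dependence in the representations of Favaro, Lijoi and Prünster (2012) and Favaro et al. (2016) can be removed by reordering only in cases (i) and (ii).

For the Dirichlet process itself, one might hope to reduce the truncation error by a better choice of the laws of the independent fractions. This is impossible. In every exact representation (1.1) with independent fractions in $(0,1)$, the mass $L_n$ left after $n$ jumps satisfies
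$$E(L_n)=\Big(\frac{\theta}{\theta+1}\Big)^n .$$

For detectable $\rho$, the proof that $\rho$ is stable uses only the independence of $U_1$ and $Q_1$. For non-detectable $\rho$, we have used the independence of all the fractions. We do not know whether the weaker hypothesis suffices in that case.
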